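# The Price of Location Invariance for Extremal Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile treatment effect (QTE) does not change when the same constant is added to both potential outcomes. For heavy tails and levels beyond the data, the available estimators with this invariance are much less precise than the causal Hill estimator, which lacks it. We determine how much of the loss is unavoidable. The available estimators have a stronger symmetry than the one required: they are equivariant under a separate shift of each arm. We construct an estimator that is exactly invariant under a common shift and, for any fixed pair of extreme value indices, asymptotically equivalent to the causal Hill estimator computed from the true origin. We then find the exact local asymptotic minimax error under either symmetry and under neither. For tails that are Pareto above a threshold, with larger index $\gamma$, separate equivariance multiplies the minimax error by $1+1/\gamma$, whereas common-shift invariance costs nothing. We also give the exact constants over second-order classes, where estimators may choose their own thresholds.

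## 1 Introduction

Some causal questions concern outcomes larger than any on record, such as the effect of an insurance scheme on catastrophic expenditure. Let $D\in\{0,1\}$ be a treatment, $X$ a covariate vector and $Y=Y(D)$ the observed outcome. Write $F_j$ and $q_j$ for the distribution and quantile functions of the potential outcome $Y(j)$. We study the extremal quantile treatment effect
$$\Delta=q_1(1-\tau_n)-q_0(1-\tau_n),\qquad \tau_n\to0,$$
where $n\tau_n$ may stay bounded and the extreme value indices (EVIs) $\gamma_0,\gamma_1$ are positive.

Under unconfoundedness, Firpo [13] estimated QTEs at fixed levels by inverse propensity score weighting, and Zhang [21] treated levels in the tail. Deuber et al. [9] went beyond the data by extrapolating from about $k$ weighted exceedances with a causal Hill estimator. Its variance in arm $j$ is proportional to $\gamma_j^2/k$. Unlike $\Delta$, their estimate depends on where the zero of the outcome scale is placed.

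Yu et al. [20] drew attention to this defect and removed it, using a weighted Fraga Alves estimator [14] and an extrapolation based on quantile differences. Their conditions reduce the effective sample size to $o(k^{2\gamma_j/(2\gamma_j+1)})$. The weighted generalized Pareto maximum likelihood estimator of Carl et al. [5] is also invariant and restores the order $k$. Its variance is proportional to $(1+\gamma_j)^2/k$, sixteen times that of the Hill estimator when $\gamma_j=1/3$. The moment estimators of Miao et al. [17] are not invariant. This leads to the question of the present paper: *how much precision does location invariance require us to give up?*

The answer depends on which symmetry is meant. The motivation in [20] is that the reference point of the outcome scale is arbitrary, and changing it moves both arms by the same amount. The invariant estimators in [5, 20] satisfy more. If the arms are moved by different constants $c_0$ and $c_1$, they change by exactly $c_1-c_0$. We call these two properties *common-shift invariance* and *separate equivariance*.

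The weaker property allows a single origin to be estimated from both arms. The error in this origin is harmless, for a different reason in each of two cases.

- If $\gamma_0\ne\gamma_1$, the heavier arm dominates the error of the QTE estimator. The lighter arm locates the origin far more precisely than the heavier arm needs.
- If $\gamma_0=\gamma_1$, the error in the origin has a first-order effect on each extrapolated quantile. At a common threshold level this effect does not depend on the scale of the arm, so it cancels in the difference.

We make two contributions. The first is a closed-form, exactly invariant estimator with the same first-order bias and variance as the estimator of [9] supplied with the true origin. Its confidence interval remains valid when the two EVIs approach each other with $n$.

The second is the exact local minimax error among all estimators, among common-shift invariant ones, and among separately equivariant ones. Let the deviation from a Pareto tail at level $1-v$ be of order $v^r$, and let $\gamma=\max(\gamma_0,\gamma_1)$. For fixed EVIs, the symmetries multiply the minimax error by the following factors. The function $\Pi$ is given in (8) and grows at least like $1/\gamma$ as $\gamma\to0$.

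| Tail model | Common shift | Separate shifts |
|---|---|---|
| $r<\gamma$ | $1$ | $1$ |
| $\gamma<r<\infty$, $\gamma_0\neq\gamma_1$ | $1$ | $\Pi(\gamma,r)>1$ |
| $\gamma<r<\infty$, $\gamma_0=\gamma_1$ | in $[1,\Pi(\gamma,r))$, bounded in $\gamma$ | $\Pi(\gamma,r)>1$ |
| Pareto above the threshold | $1$ | $1+1/\gamma$ |

Several ingredients come from the one-sample literature. Aban and Meerschaert [1] fit a shift together with the Hill estimator, and Araújo Santos et al. [3] subtract a sample quantile before applying it. The contrast between the variances $\gamma^2$ and $(1+\gamma)^2$ is classical [8, 11]. Kernel versions of the Hill estimator are due to Csörgő et al. [6]. Minimax theory for the EVI was developed by Hall and Welsh [16] and, through local Gaussian experiments, by Drees [12]. Our minimax argument uses Donoho's modulus of continuity [10] (see also [4]), and the optimal kernels are of the type found by Sacks and Ylvisaker [19]. Earlier methods that combine several heavy-tailed samples rely on tail dependence or a common EVI [2, 7], and we need neither. To our knowledge, the two symmetries have not been compared before.

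Section 2 states the assumptions. Section 3 treats the estimator and Section 4 the minimax problem. Section 5 evaluates the constants in two examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We observe $n$ independent copies of $(X,D,Y)$ from a law that may depend on $n$. Throughout, $\alpha=\alpha_n\to0$ and
$$k=n\alpha\to\infty,\qquad d=\alpha/\tau_n\to\infty,\qquad \log d=o(\sqrt k).$$

### 2.1 Extreme Value Theory

Given an origin $\mu\in\mathbb R$ and indices $\gamma_j$, put $u_j=q_j(1-\alpha)-\mu$. We measure the departure from a Pareto tail by
$$\delta_j(t)=\sqrt k\,\log\frac{q_j(1-\alpha t)-\mu}{u_jt^{-\gamma_j}}.$$

**Assumption 1** (with range $T\geq1$). There are an unknown $\mu$ and indices $\gamma_0,\gamma_1$ in a fixed compact subset of $(0,\infty)$, all of which may depend on $n$, with the following property. For some $C<\infty$, some $\epsilon_n\to0$ and all $0<s,t\le T+k^{-1/4}$, we have $q_j(1-\alpha t)>\mu$ and
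$$|\delta_j(t)-\delta_j(s)|\le C|\log(t/s)|+\epsilon_n,\qquad j=0,1.$$
We say that the *bias is negligible* if $C$ can be replaced by $\epsilon_n$.

This follows from the usual second-order condition. Suppose that $U_j(x)=q_j(1-1/x)-\mu$ does not depend on $n$ and is second-order regularly varying, with parameter $\rho_j\le0$ and auxiliary function $A_j$. Then
$$\frac{\log U_j(xy)-\log U_j(x)-\gamma_j\log y}{A_j(x)}\to\int_1^yw^{\rho_j-1}dw\le\log y$$
uniformly for $y\in[1,e]$ as $x\to\infty$ [8]. Summing over consecutive intervals gives Assumption 1 for every $T$ if $\sqrt k\sup_{x\ge n/k}|A_j(x)|=O(1)$. The bias is negligible if this quantity tends to zero. For $\rho_j<0$ the requirement is simply $\sqrt kA_j(n/k)=O(1)$, which [9, 20] impose with $\mu=0$.

We write
$$Q_j=u_jd^{\gamma_j},\quad Q_{\max}=\max_jQ_j,\quad u_{\min}=\min_ju_j,\quad \phi_n=\frac{\sqrt k}{Q_{\max}\log d}.$$

### 2.2 Quantile Treatment Effect

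Let $\pi_j(x)=\mathbb P(D=j\mid X=x)$, $w_j=1/\pi_j$ and $V_j=1-F_j(Y(j))$.

**Assumption 2.** For $j=0,1$:

1. $(Y(0),Y(1))\perp D\mid X$, $F_j$ is continuous, and $\pi_j\ge c$ for a constant $c>0$.
2. The estimator $\hat\pi_j>0$ depends only on $(X_i,D_i)_{i\le n}$, and $\max_i|\hat\pi_j(X_i)-\pi_j(X_i)|=o_p(k^{-1/2})$.
3. There is a constant $\omega_j$ such that $\alpha^{-1}\mathbb E[w_j(X)\mathbf 1\{V_j<\alpha t\}]\to\omega_jt$ for every $t>0$.

These are the conditions of Carl et al. [5], written for triangular arrays. That paper verifies the second for parametric and sieve estimators, and the third for several outcome models.

**Definition 1.** Let $\mathcal T^{\rm all}$ be the class of all estimators of $\Delta$. An estimator is in $\mathcal T^{\rm com}$ if it is unchanged when the same constant is added to every $Y_i$. It is in $\mathcal T^{\rm sep}$ if replacing every $Y_i$ by $Y_i+c_{D_i}$ adds $c_1-c_0$ to it, for all $c_0,c_1\in\mathbb R$. Both properties are required on samples in which neither arm is empty.

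Thus $\mathcal T^{\rm sep}\subset\mathcal T^{\rm com}\subset\mathcal T^{\rm all}$. Members of $\mathcal T^{\rm sep}$ may share information between the arms. For example, the class contains the estimator of [20] with its jointly selected auxiliary threshold.

## 3 Recentred Extremal QTE Estimator

### 3.1 Definition of the Recentred Estimator

Let the weights $\hat w_{ij}$ be proportional to $\mathbf 1\{D_i=j\}/\hat\pi_j(X_i)$, with $\sum_i\hat w_{ij}=n$. The weighted quantile of [13] at level $1-\alpha t$ is
$$y_j(t)=\inf\Big\{y:\sum_i\hat w_{ij}\mathbf 1\{Y_i>y\}\le kt\Big\}.$$

A *kernel* on $(0,T]$ is a function $K$, set to zero beyond $T$, such that $G(t)=tK(t)$ is Lipschitz on $[0,T]$ with $G(0)=0$. Define
$$\nu_K[f]=\int_0^Tf(t)G'(t)\,dt-f(T)G(T),\qquad \hat\gamma_j(K,m)=\nu_K[\log(y_j-m)].$$
For $K_H=\mathbf 1_{(0,1]}$, this is the causal Hill estimator computed from the outcomes $Y_i-m$. Extrapolation about a trial origin $m$ gives
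$$\hat Q_j(m)=m+\{y_j(1)-m\}\,d^{\hat\gamma_j(K_H,m)},\qquad \hat\Delta(m)=\hat Q_1(m)-\hat Q_0(m).$$
We call $\hat\Delta(\mu)$ the *oracle*. It is the estimator of [9], with normalized weights, applied on the correct scale.

We estimate $\mu$ in two steps. The first uses three quantiles, in the manner of Pickands [18]:
$$\tilde\mu_j=y_j(1)-\frac{\{y_j(1/2)-y_j(1)\}^2}{y_j(1/4)-2y_j(1/2)+y_j(1)}.\tag{1}$$
Let $\tilde\mu$ be the value $\tilde\mu_j$ from the arm with the smaller spacing $y_j(1/2)-y_j(1)$, taking arm $0$ in a tie. Put
$$\tilde\gamma_j=\hat\gamma_j(K_H,\tilde\mu),\qquad \tilde u_j=y_j(1)-\tilde\mu,\qquad \tilde\omega_j=\frac1k\sum_i\hat w_{ij}^2\mathbf 1\{Y_i>y_j(1)\}.$$

The second step uses
$$L_\gamma(t)=\Big(t^\gamma-\frac1{1+\gamma}\Big)\mathbf 1\{t\le1\},\qquad \ell(\gamma)=\int L_\gamma^2=\frac{\gamma^2}{(1+\gamma)^2(1+2\gamma)}.$$
We correct $\tilde\mu$ in each arm and pool the results by precision:
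$$\hat\mu_j=\tilde\mu-\frac{\tilde u_j\,\hat\gamma_j(L_{\tilde\gamma_j},\tilde\mu)}{\tilde\gamma_j\,\ell(\tilde\gamma_j)},\qquad \hat I_j=\frac{\ell(\tilde\gamma_j)}{\tilde\omega_j\tilde u_j^2},\qquad \hat\mu=\frac{\hat I_0\hat\mu_0+\hat I_1\hat\mu_1}{\hat I_0+\hat I_1}.\tag{2}$$
The *recentred estimator* is $\hat\Delta=\hat\Delta(\hat\mu)$. If some step is undefined, we set $\hat\Delta=y_1(1)-y_0(1)$. Under our assumptions this happens with probability tending to zero.

**Remark 1.** Replace each $Y_i$ by $aY_i+b$ with $a>0$. The quantiles $y_j(t)$ and all estimated origins undergo the same map. Since $\nu_K[1]=0$, the kernel statistics in (2) and in $\hat Q_j(\hat\mu)$ do not change. Hence $\hat\Delta$ is multiplied by $a$, and in particular $\hat\Delta\in\mathcal T^{\rm com}$ for every $n$.

### 3.2 Asymptotic Properties of the Recentred Estimator

In this subsection Assumption 1 is needed only with $T=1$. Define
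$$h_j=\frac{\gamma_j}{1+\gamma_j}\,d^{\gamma_j},\qquad I_j=\frac{\ell(\gamma_j)}{\omega_ju_j^2}.$$
Here $h_j$ measures the sensitivity of arm $j$ to the origin, and $I_j$ the information that the arm carries about it. The scale $u_j$ does not appear in $h_j$.

**Lemma 1.** *Under Assumptions 1 and 2, $\hat\mu-\mu=O_p(u_{\min}/\sqrt k)$. For any random $m$ with $m-\mu=O_p(u_{\min}/\sqrt k)$,*
$$\phi_n\{\hat\Delta(m)-\hat\Delta(\mu)\}=\frac{h_1-h_0}{Q_{\max}}\sqrt k\,(m-\mu)+o_p(1).\tag{3}$$

For fixed outcome distributions the right-hand side always vanishes in the limit.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the laws of $Y(0)-\mu$ and $Y(1)-\mu$ do not depend on $n$, and that $\gamma_0,\gamma_1$ are their EVIs. Then*
$$\phi_n\{\hat\Delta-\hat\Delta(\mu)\}\xrightarrow{p}0.$$

The bias need not be negligible. Theorem 1 therefore covers thresholds that balance the bias and the variance of the oracle.

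The convergence is not uniform near $\gamma_0=\gamma_1$, so a confidence interval should retain the term in (3). Define
$$\Sigma^{\rm all}=\sum_jQ_j^2\omega_j\gamma_j^2,\qquad \Sigma^{\rm com}=\Sigma^{\rm all}+\frac{(h_1-h_0)^2}{I_0+I_1},\tag{4}$$
$$\Sigma^{\rm sep}=\Sigma^{\rm all}+\frac{h_0^2}{I_0}+\frac{h_1^2}{I_1}=\sum_jQ_j^2\omega_j(1+\gamma_j)^2.\tag{5}$$
The first is the variance of the oracle, and the last is the variance obtained from a generalized Pareto likelihood in each arm. Let $\hat\Sigma$ be $\Sigma^{\rm com}$ evaluated at $(\tilde\gamma_j,\tilde u_j,\tilde\omega_j)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with negligible bias, for laws that may depend on $n$. Then $\hat\Sigma/\Sigma^{\rm com}\xrightarrow{p}1$ and*
$$\frac{\sqrt k\,(\hat\Delta-\Delta)}{\hat\Sigma^{1/2}\log d}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{k(\hat\mu_1-\hat\mu_0)^2}{\hat I_0^{-1}+\hat I_1^{-1}}\xrightarrow{d}\chi^2_1.$$

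The first limit yields a confidence interval whose endpoints are exactly invariant.

**Remark 2.** The gain over (5) uses the fact that Assumption 1, like the assumptions of [9, 20], refers both arms to one origin. If the arms are close to Pareto only about substantially different origins, then no oracle exists at this threshold, while separately equivariant estimators are unaffected. The second limit in Theorem 2 gives a test of the common origin.

## 4 Minimax Error under Location Invariance

A comparison of variances at a given $k$ leaves open whether another estimator, or another threshold, would do better. We now optimize over all estimators in each class.

### 4.1 Definition of the Minimax Error

Fix a law of $(X,D,V_0,V_1)$ with $\pi_j\ge c$, under which each $V_j$ is uniform on $(0,1)$ and $D,V_0,V_1$ are independent given $X$. Suppose that the conditional densities of $V_j$ given $X$ are bounded by a constant $\kappa$, and that
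$$\omega_j(v):=\mathbb E[w_j(X)\mid V_j=v]\to\omega_j\quad\text{as }v\to0.$$
Put $v_0=1/(2\kappa)$. The *reference law* has
$$Y(j)=C_jV_j^{-\gamma_{j,n}},\qquad C_j>0,\quad\gamma_{j,n}\to\gamma_j>0.$$
In this section $u_j$, $Q_j$, $\phi_n$ and the variances (4)–(5) refer to this law. We write $\sigma_j^2=\gamma_j^2\omega_j$ and assume that the limits
$$a_j=\lim Q_j/Q_{\max},\qquad s_j=\gamma_j\lim u_{\min}/u_j$$
exist. They do if $\gamma_{j,n}=\gamma_j$.

For a law $P$, let $\gamma_j(v;P)=-v\,\frac{d}{dv}\log q_j(1-v)$ be the local index. We consider two tail models. In each, $q_j(1-v)$ must be positive and locally absolutely continuous on the stated range, and $\gamma_j(P)$ is a constant.

- **Second-order model.** Fix $B_0,B_1>0$ and $r\in(0,\infty)\setminus\{\gamma_0,\gamma_1\}$. We require $|\gamma_j(v;P)-\gamma_j(P)|\le B_jv^r$ for almost all $v\le v_0$. Here $r$ plays the role of $-\rho_j$. We normalize with $k=n^{2r/(2r+1)}$, so that $\sqrt k\,\alpha^r=1$.
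- **Threshold model** ($r=\infty$). The sequence $k$ is given, and $\gamma_j(v;P)=\gamma_j(P)$ for $v\le\alpha(1+k^{-1/4})$.

Let $\mathcal P_n$ consist of the laws in the chosen model that satisfy Assumption 2(1), have the reference distribution of $(X,D)$, and obey, for $j=0,1$,
$$|\gamma_j(P)-\gamma_{j,n}|\log d\le\eta_n,\qquad |q_j(1-\alpha)/u_j-1|\le\eta_n,$$
$$\big|\mathbb E_P[w_j(X)\mid 1-F_j(Y(j))=v]-\omega_j\big|\le\eta_n\quad\text{for almost all }v\le\sqrt\alpha.$$
The radius $\eta_n\to0$ is any sequence such that
$$k^{-1/2}\log d+k^{-1/4}+\max_j\sup_{v\le\sqrt\alpha}|\omega_j(v)-\omega_j|=o(\eta_n).$$
Every law in $\mathcal P_n$ has origin zero, and an unrestricted estimator may use this fact.

Fix $p\in(0,1/2)$ and let $z=\Phi^{-1}(1-p)$. The *minimax error* $e_n(\mathcal T)$ is the infimum of all $e\geq 0$ for which some $S\in\mathcal T$ satisfies
$$\sup_{P\in\mathcal P_n}P(S-\Delta>e)\le p\quad\text{and}\quad\sup_{P\in\mathcal P_n}P(S-\Delta<-e)\le p.$$
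It is the half-length of the shortest fixed-length confidence interval, centred at a member of $\mathcal T$, that errs on each side with probability at most $p$.

### 4.2 Asymptotic Properties of the Minimax Error

Set $b_j(t)=B_jt^r$ in the second-order model and $b_j=0$ in the threshold model. For $\theta,\xi\in\mathbb R^2$ let
$$J_T(\theta,\xi)=\sum_{j=0}^1\frac1{\sigma_j^2}\int_0^T\big(|\theta_j+\xi_jt^{\gamma_j}|-b_j(t)\big)_+^2\,dt.\tag{6}$$
Write $J=J_\infty$ in the second-order model and $J=J_1$ in the threshold model. The coordinate $\theta_j$ is a local change of the EVI, and $\xi_j$ is a local shift. The three classes of estimators correspond to the subspaces
$$M^{\rm all}=\{0\},\qquad M^{\rm com}=\mathbb R\cdot(s_0,s_1),\qquad M^{\rm sep}=\mathbb R^2.$$

**Theorem 3.** *In both models, for $\bullet\in\{{\rm all},{\rm com},{\rm sep}\}$,*
$$\phi_n\,e_n(\mathcal T^\bullet)\to R^\bullet:=\max\{a_1\theta_1-a_0\theta_0:\ \xi\in M^\bullet,\ J(\theta,\xi)\le z^2\}.\tag{7}$$
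*In the threshold model $R^\bullet=z\lim(\Sigma^\bullet)^{1/2}/Q_{\max}$, and the recentred estimator attains $R^{\rm com}$.*

In the threshold model, then, the extra term in (4) is unavoidable whenever it does not vanish, and no separately equivariant procedure improves on (5).

To evaluate (7) for fixed EVIs, let $\gamma=\max(\gamma_0,\gamma_1)$ and define
$$\iota(x)=\int_0^\infty\big(|1-xt^\gamma|-t^r\big)_+^2dt,\qquad \Pi(\gamma,r)=\Big(\frac{\iota(0)}{\min_x\iota(x)}\Big)^{r/(2r+1)}.\tag{8}$$
For the threshold model put $\Pi(\gamma,\infty)=1+1/\gamma$.

**Theorem 4.** *Suppose that $\gamma_{j,n}=\gamma_j$ for all $n$.*

*(i) We have $R^{\rm sep}=\Pi(\gamma,r)R^{\rm all}$. The factor equals $1$ if $r<\gamma$ and exceeds $1$ if $r>\gamma$. For $\gamma<r<\infty$,*
$$\Pi(\gamma,r)\ge\frac r\gamma\Big\{\frac{(1+\gamma)(1+2\gamma)}{(1+r)(1+2r)}\Big\}^{r/(2r+1)}.\tag{9}$$

*(ii) We have $R^{\rm com}=R^{\rm all}$, unless both $\gamma_0=\gamma_1<r<\infty$ and $C_0\omega_0/B_0\ne C_1\omega_1/B_1$.*

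*(iii) In that remaining case $R^{\rm all}<R^{\rm com}<R^{\rm sep}$ and, whatever the value of $\gamma$,*
$$\Big(\frac{R^{\rm com}}{R^{\rm all}}\Big)^{2r+1}\le\frac{\big(\sum_jC_jB_j\big)\big(\sum_jC_j^2\omega_j\big)^r}{\big\{\sum_j(C_j^{2r+1}B_j\omega_j^r)^{1/(r+1)}\big\}^{r+1}}.\tag{10}$$

The exception arises because the best unrestricted estimator then uses different threshold levels in the two arms, whereas the cancellation in (3) needs equal ones. The bound (10) is the cost of making them equal.

## 5 Numerical Illustration

We evaluate the constants at the tail parameters of two simulation designs used in [9, 20]. The figures come from the formulas above and are not simulation results.

Design $H_1$ has Student tails with $\gamma_0=\gamma_1=1/3$, $r=2/3$, $C_1=5C_0$, $B_0=B_1$ and $(\omega_0,\omega_1)\approx(2.20,2.24)$. Design $H_2$ has Fréchet tails with $\gamma_0=1/3$, $\gamma_1=1/2$ and $r=1$. In both designs $r=2\gamma$, so that
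$$\iota(2)=\frac1\gamma\int_0^{\sqrt2-1}x^{1/\gamma-1}(1-2x-x^2)^2dx.$$
Using $\min\iota\le\iota(2)$ and Theorem 4, we obtain the following values for the second-order model.

| Design | $\iota(0)$ | $\iota(2)$ | $R^{\rm com}/R^{\rm all}$ | $R^{\rm sep}/R^{\rm all}$ |
|---|---|---|---|---|
| $H_1$ | $8/35$ | $0.0084$ | $<1.02$ | $>2.5$ |
| $H_2$ | $1/3$ | $0.0327$ | $1$ | $>2.1$ |

Even with optimal thresholds and kernels, separate equivariance more than doubles the length of the interval. Common-shift invariance adds less than two percent.

At a fixed threshold, the ratios $\Sigma^{\rm com}/\Sigma^{\rm all}$ and $\Sigma^{\rm sep}/\Sigma^{\rm all}$ equal $1$ and $16$ under $H_1$. Under $H_2$ they tend to $1$ and $9$, but the first converges slowly. With $n=5000$, $k=n^{0.65}$ and $\tau_n=1/n$, the Pareto approximations to the two tails give about $2.5$ and $9.2$. The correction in (4) therefore matters at such sample sizes.

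## 6 Conclusion

When the two tails share an origin, the loss suffered by existing invariant estimators of the extremal QTE is largely a consequence of separate equivariance. For fixed outcome distributions, invariance under a common shift is compatible with the first-order behaviour of the causal Hill oracle. Theorem 3 gives the exact cost of each symmetry.

Two questions remain. The estimators that attain (7) in the second-order model use the parameters of the class, and we have not studied adaptation to them. We have also excluded the boundary cases $r=\gamma_j$, where a shift and the second-order bias have the same form.

## Appendix A. Proofs

By Remark 1 we may take $\mu=0$. By passing to subsequences we may assume that the indices in Assumption 1 converge. The letter $C$ denotes a generic constant, and $\varsigma_1=1$, $\varsigma_0=-1$.

### A.1 Asymptotic Theory

If $f$ is locally absolutely continuous and $tf'(t)$ is bounded, integration by parts gives
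$$\nu_K[f]=-\int K(t)\,tf'(t)\,dt.\tag{A.1}$$
For bounded $f$ with bounded support in $(0,\infty)$, define $\mathcal Hf(s)=\int_s^\infty f(t)\,dt/t-f(s)$. The function $\bar f(s)=\int_s^\infty f(t)\,dt/t$ satisfies $\int\bar f=\int f$ and $\int\bar f^2=2\int\bar ff$, again by parts. Hence
$$\int\mathcal Hf=0,\qquad\int(\mathcal Hf)^2=\int f^2.\tag{A.2}$$
With $w_{ij}=\mathbf 1\{D_i=j\}w_j(X_i)$, put
$$Z_j(K)=k^{-1/2}\sum_iw_{ij}\,\mathcal HK(V_{ij}/\alpha).$$

**Lemma A.1.** *Under Assumption 2, any finite collection of the $Z_j(K)$ converges jointly to a centred Gaussian vector. The limits for the two arms are independent, and the limiting covariance of $Z_j(K)$ and $Z_j(K')$ is $\omega_j\int KK'$.*

*Proof.* The summands have mean zero by unconfoundedness and (A.2). The arms are uncorrelated because $w_{i0}w_{i1}=0$. Within arm $j$ the covariance is $\int\mathcal HK\,\mathcal HK'\,d\Omega_n$, where $\Omega_n(s)=\alpha^{-1}\mathbb E[w_j(X)\mathbf 1\{V_j<\alpha s\}]$. The density of $\Omega_n$ is at most $1/c$, and $\Omega_n(s)\to\omega_js$. Approximating the integrand in $L^1$ by step functions and polarizing (A.2) gives the limit $\omega_j\int KK'$. Finally $|\mathcal HK(s)|\le C(1+|\log s|)$, so the third absolute moments sum to $O(k^{-1/2})$ and Lyapunov's theorem applies. ∎

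**Lemma A.2.** *Let Assumptions 1 and 2 hold with range $T$, and let $m=O_p(u_j/\sqrt k)$. The function*
$$\varepsilon_j(t)=\log\frac{y_j(t)-m}{u_jt^{-\gamma_j}}$$
*is $O_p(k^{-1/2})$ at each fixed $t\le T$ and in $L^1(0,T)$. For each kernel $K$ on $(0,T]$,*
$$\sqrt k\Big\{\hat\gamma_j(K,m)-\gamma_j\int K\Big\}=\gamma_jZ_j(K)+\nu_K[\delta_j]+\frac{\sqrt k\,\gamma_jm}{u_j}\int K(t)t^{\gamma_j}dt+o_p(1).\tag{A.3}$$

*Proof.* We drop the index $j$. Let $N(s)=k^{-1}\sum_i\hat w_i\mathbf 1\{V_i<\alpha s\}$, and let $N^\circ$ be the same sum with the weights $w_i$. We have $n^{-1}\sum_i w_i=1+O_p(n^{-1/2})$ and $k=o(n)$. So Assumption 2 gives $\hat w_i=w_i\{1+o_p(k^{-1/2})\}$ uniformly in $i$, and $N=N^\circ\{1+o_p(k^{-1/2})\}$ uniformly in $s$. The process $W(s)=\sqrt k\{N^\circ(s)-s\}$ satisfies, for $0\le s,s'\le1/\alpha$,
$$\mathbb E\{W(s)-W(s')\}^2\le|s-s'|/c.\tag{A.4}$$
Let $\Gamma(t)=\sup\{s:N(s)\le t\}$. Then $\Gamma(t)\ge s$ if and only if $N(s)\le t$, and almost surely $y(t)=q(1-\alpha\Gamma(t))$.

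*Step 1: fixed $t$.* For fixed $x$, (A.4) shows that the event $\{\Gamma(t)\ge t+x/\sqrt k\}$ has the form $\{x+W(t)+o_p(1)\le0\}$. Since $W(t)$ is tight, applying this on a finite grid of values $x$, as in [15], gives
$$\sqrt k\log\{t/\Gamma(t)\}=W(t)/t+o_p(1).\tag{A.5}$$
In particular, $\Gamma(T)\le T+k^{-1/4}$ with probability tending to one.

*Step 2: integrals.* We have $\log\{t/\Gamma(t)\}=\int_0^\infty(\mathbf 1\{s\le t\}-\mathbf 1\{N(s)\le t\})\,ds/s$, and for each $t$ the integrand has constant sign. By Fubini's theorem,
$$\int_0^T\Big|\log\frac t{\Gamma(t)}\Big|dt=\int_0^\infty|N(s)\wedge T-s\wedge T|\frac{ds}s,$$
$$\int_0^T\log\frac t{\Gamma(t)}\,G'(t)\,dt=\int_0^\infty\{G(N(s)\wedge T)-G(s\wedge T)\}\frac{ds}s.$$
With probability tending to one, both integrands on the right vanish for $s>2T$. On $(0,2T)$ we may replace $N$ by $N^\circ$ at a cost of $o_p(k^{-1/2})$. The first integral is then $O_p(k^{-1/2})$ by (A.4).

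For the second, consider
$$\mathbb E\Big|\sqrt k\{G(N^\circ(s)\wedge T)-G(s\wedge T)\}-G'(s)\mathbf 1\{s<T\}W(s)\Big|.$$
This is at most $C\sqrt s$. It tends to zero at every point of differentiability of $G(\cdot\wedge T)$, because $W(s)$ is bounded in $L^2$. Dominated convergence and (A.5) now give
$$\sqrt k\,\nu_K[\log\{t/\Gamma(t)\}]=\nu_K[W(t)/t]+o_p(1)=Z(K)+o_p(1).$$
The last equality uses $\nu_K[1]=0$ and $\nu_K[\mathbf 1\{t>s\}/t]=\mathcal HK(s)$ for $s\ne T$.

*Step 3: assembly.* Write
$$\varepsilon(t)=\gamma\log\{t/\Gamma(t)\}+k^{-1/2}\delta(\Gamma(t))+\log\{1-m/y(t)\}.$$
By Assumption 1 and the first two steps, $\delta(\Gamma(t))-\delta(t)=o_p(1)$ at fixed points and in $L^1(0,T)$. Also $|\delta(t)|\le C(1+|\log t|)$, since $\delta(1)=0$.

Next, $u/y(t)-t^\gamma\to0$ in probability at each $t$, and hence uniformly on $(0,T]$ by monotonicity. The last term of $\varepsilon$ is therefore $-(m/u)t^\gamma+o_p(k^{-1/2})$, uniformly in $t$. This proves the bounds on $\varepsilon$. By (A.1), $\hat\gamma(K,m)-\gamma\int K=\nu_K[\varepsilon]$ and $\nu_K[-t^\gamma]=\gamma\int Kt^\gamma$, which proves (A.3). ∎

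**Lemma A.3.** *Under Assumptions 1 and 2, $\tilde\mu_j=O_p(u_j/\sqrt k)$, $\tilde\mu=O_p(u_{\min}/\sqrt k)$ and $\tilde\omega_j\xrightarrow{p}\omega_j$. If $m=O_p(u_j/\sqrt k)$, then*
$$\frac{\sqrt k\{\hat Q_j(m)-q_j(1-\tau_n)\}}{Q_j\log d}=\sqrt k\{\hat\gamma_j(K_H,m)-\gamma_j\}-\frac{\delta_j(1/d)}{\log d}+o_p(1).\tag{A.6}$$

*Proof.* The right-hand side of (1) is homogeneous of degree one in the three quantiles. It is smooth near $(1,2^{\gamma_j},4^{\gamma_j})$ and vanishes there. Lemma A.2 with $m=0$ thus gives the first claim. The spacing in arm $j$ is $u_j(2^{\gamma_j}-1)\{1+o_p(1)\}$, so the selected arm has scale $O_p(u_{\min})$. This gives the second claim.

For fixed $s$, the sum $k^{-1}\sum_iw_{ij}^2\mathbf 1\{V_{ij}<\alpha s\}$ has mean tending to $\omega_js$ and variance $O(1/k)$. It is monotone in $s$ and $\Gamma(1)\to1$ in probability, so $\tilde\omega_j\to\omega_j$.

Finally,
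$$\frac{\hat Q_j(m)}{Q_j}=\frac m{Q_j}+\exp\big[\varepsilon_j(1)+\{\hat\gamma_j(K_H,m)-\gamma_j\}\log d\big],\qquad\frac{q_j(1-\tau_n)}{Q_j}=\exp\frac{\delta_j(1/d)}{\sqrt k}.$$
Both exponents are $O_p(k^{-1/2}\log d)=o_p(1)$. The terms $m/Q_j$ and $\varepsilon_j(1)$ are $O_p(k^{-1/2})$, and $\log d\to\infty$. Linearizing the exponentials yields (A.6). ∎

### A.2 Proofs of Lemma 1 and Theorem 1

By Lemmas A.2 and A.3, $\tilde\gamma_j-\gamma_j$ and $\tilde u_j/u_j-1$ are $O_p(k^{-1/2})$. Let $L_j$ be the kernel $L_\gamma$ at $\gamma=\lim\gamma_j$. Every $L_\gamma$ integrates to zero, so $\hat\gamma_j(L_\gamma,\tilde\mu)=\nu_{L_\gamma}[\varepsilon_j]$. The derivative $(tL_\gamma)'$ is continuous in $\gamma$ in the supremum norm on $(0,1)$. By the bounds on $\varepsilon_j$, replacing $L_{\tilde\gamma_j}$ by $L_j$ changes this statistic by $o_p(k^{-1/2})$.

Insert (A.3) into (2). Since $\int L_\gamma t^\gamma=\ell(\gamma)$, the terms in $\tilde\mu$ cancel and
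$$\frac{\sqrt k\,\hat\mu_j}{u_j}=-\frac{Z_j(L_j)+\nu_{L_j}[\delta_j]/\gamma_j}{\ell(\gamma_j)}+o_p(1)=O_p(1).\tag{A.7}$$
Moreover $\hat I_j/I_j\to1$ in probability, and $I_ju_j/(I_0+I_1)=O(u_{\min})$. Hence $\hat\mu=O_p(u_{\min}/\sqrt k)$.

Apply (A.6) and (A.3) at $m$ and at $0$, and subtract. The stochastic terms and the bias terms cancel, leaving
$$\frac{\sqrt k}{\log d}\{\hat Q_j(m)-\hat Q_j(0)\}=\frac{Q_j\gamma_j}{u_j(1+\gamma_j)}\sqrt k\,m+o_p(Q_j)=h_j\sqrt k\,m+o_p(Q_j).$$
This proves Lemma 1.

For Theorem 1 it remains to show that
$$|h_1-h_0|\,u_{\min}/Q_{\max}\to0.\tag{A.8}$$
If $\gamma_0=\gamma_1$, then $h_0=h_1$. If $\gamma_1>\gamma_0$, the left-hand side is at most $d^{\gamma_1}u_0/Q_1=u_0/u_1$, which tends to zero by regular variation. The case $\gamma_0>\gamma_1$ is symmetric. ∎

### A.3 Proof of Theorem 2

With negligible bias, $|\delta_j(t)|\le\epsilon_n(1+|\log t|)$. All terms involving $\delta_j$ in (A.3), (A.6) and (A.7) therefore tend to zero. Together with (3), this gives
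$$\frac{\sqrt k}{\log d}(\hat\Delta-\Delta)=\sum_j\varsigma_jQ_j\gamma_jZ_j(K_H)-\frac{h_1-h_0}{I_0+I_1}\sum_j\frac{Z_j(L_j)}{\omega_ju_j}+o_p(Q_{\max}).$$
All four coefficients are $O(Q_{\max})$, because $h_ju_{\min}\le Q_j$. Since $\int K_HL_j=0$, Lemma A.1 shows that the four variables are asymptotically independent and normal, with variances $\omega_j$ and $\omega_j\ell(\gamma_j)$. The resulting variance is $\Sigma^{\rm com}$, which is of exact order $Q_{\max}^2$.

Because $(\tilde\gamma_j-\gamma_j)\log d=o_p(1)$, each of $Q_j$, $h_j$ and $I_j$ is estimated with relative error $o_p(1)$. Hence $\hat\Sigma-\Sigma^{\rm com}=o_p(Q_{\max}^2)$, and the first two claims follow. By (A.7), the variables $\sqrt{kI_j}\,\hat\mu_j$ are asymptotically independent and standard normal. This gives the $\chi^2_1$ limit. ∎

### A.4 Proof of Theorem 3

Fix one of the three classes, and write $M$ and $R$ for its subspace and its constant. Given $(\theta,\xi)$ and a finite $T$, define
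$$f_j(t)=\operatorname{sign}(\theta_j+\xi_jt^{\gamma_j})\,\big(|\theta_j+\xi_jt^{\gamma_j}|-b_j(t)\big)_+\mathbf 1\{t\le T\}.$$
Each $f_j$ is a kernel, it is continuous on $[0,T]$ with $f_j(0)=\theta_j$, and $J_T=\sum_j\sigma_j^{-2}\int f_j^2$.

**Step 1: optimal kernels.** Let $R_T$ be the maximum in (7) with $J_T$ in place of $J$. Take $T=1$ in the threshold model and any finite $T\ge1$ otherwise. The function $J_T$ is convex, continuously differentiable and coercive, and $J_T(0,0)=0$. In the second-order model the compact sets $\{J_T\le z^2\}$ decrease to $\{J\le z^2\}$, so $R_T\downarrow R$ as $T\to\infty$.

At a maximizer for $R_T$ we have $J_T=z^2$. The Lagrange conditions provide $\lambda>0$ such that the kernels $K_j=\lambda f_j/\sigma_j^2$ satisfy
$$\int K_j=\varsigma_ja_j,\qquad\sum_j\xi_j'\int K_jt^{\gamma_j}=0\quad\text{for all }\xi'\in M.\tag{A.9}$$
For any pair of kernels define
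$$\mathcal D(K)=\sum_j\int|K_j|b_j+z\Big(\sum_j\sigma_j^2\int K_j^2\Big)^{1/2}.$$
For our pair, $\sum_j\sigma_j^2\int K_j^2=\lambda^2z^2$. Therefore
$$R_T=\sum_j\int K_j(\theta_j+\xi_jt^{\gamma_j})=\sum_j\int|K_j|b_j+\lambda z^2=\mathcal D(K).\tag{A.10}$$

**Step 2: upper bound.** Let $m_j$ be $0$, $\tilde\mu$ or $\tilde\mu_j$ for the classes all, com and sep respectively. Define
$$S_n=\hat Q_1(m_1)-\hat Q_0(m_0)+Q_{\max}\log d\sum_j\big\{\hat\gamma_j(K_j,m_j)-\varsigma_ja_j\hat\gamma_j(K_H,m_j)\big\},$$
with the value $y_1(1)-y_0(1)$ where this is undefined. The propensity score is the same throughout $\mathcal P_n$, so we may take $\hat\pi_j=\pi_j$. The estimator $S_n$ belongs to the required class.

Along any sequence $P_n\in\mathcal P_n$, Assumptions 1 and 2 hold with range $T$ and indices $\gamma_j(P_n)$. Indeed, $\delta_j(t)=\int_t^1g_j(s)\,ds/s$ for some $g_j$ with $|g_j|\le b_j$. Thus $\delta_j(1/d)=O(1)$, and $\nu_{K_j}[\delta_j]=\int K_jg_j$ by (A.1). The values of $u_j$ and $Q_j$ under $P_n$ are asymptotically equivalent to their reference values. So (A.3) and (A.6) give
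$$\phi_n(S_n-\Delta)=\sum_j\Big\{\gamma_jZ_j(K_j)+\int K_jg_j+\frac{\sqrt k\,\gamma_jm_j}{u_j}\int K_jt^{\gamma_j}\Big\}+o_p(1).$$

By Lemma A.3, the vector $(\sqrt k\,\gamma_jm_j/u_j)_j$ is tight and lies within $o_p(1)$ of $M$. Its contribution is $o_p(1)$ by (A.9). What remains is an asymptotically normal variable with variance $\sum_j\sigma_j^2\int K_j^2>0$, plus a bias of absolute value at most $\sum_j\int|K_j|b_j$.

By (A.10), for each $\epsilon>0$ both error probabilities at $e=(R_T+\epsilon)/\phi_n$ have upper limit less than $p$. The sequence $P_n$ was arbitrary, so $\limsup\phi_ne_n\le R_T$. Letting $T\to\infty$ in the second-order model gives $\limsup\phi_ne_n\le R$.

**Step 3: two alternatives.** Take $(\theta,\xi)$ with $\xi\in M$ and $J(\theta,\xi)<z^2$. By shrinking a maximizer, we can make $a_1\theta_1-a_0\theta_0$ arbitrarily close to $R$. Choose $T>1$ with $J_T<z^2$. In the threshold model we take $T$ close to $1$. In the second-order model every $T$ qualifies, and it is chosen in Step 4.

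Define shifts as follows:

- for the class all, $\mu_0=\mu_1=0$;
- for the class com, where $\xi=\bar\xi\,(s_0,s_1)$, take $\mu_0=\mu_1=\bar\xi\,u_{\min}/\sqrt k$;
- for the class sep, take $\mu_j=\xi_ju_j/(\gamma_j\sqrt k)$.

In each case $\sqrt k\,\gamma_j\mu_j/u_j\to\xi_j$. On $(0,T]$ let $g_j=f_j-\theta_j-\xi_jt^{\gamma_j}$, so that $|g_j|\le b_j$. Put $q_j^*(t)=u_jt^{-\gamma_{j,n}}+\mu_j$ for $t\ge T$, and
$$q_j^*(t)=q_j^*(T)\exp\int_t^T\Big\{\gamma_{j,n}+\frac{\theta_j+g_j(s)}{\sqrt k}\Big\}\frac{ds}s\qquad\text{for }t<T.$$

Define $\psi_j$ by $q_j^*(t)-\mu_j=u_j\psi_j(t)^{-\gamma_{j,n}}$. For large $n$ it is an increasing bijection of $(0,T]$. Differentiation gives
$$\frac{t\psi_j'(t)}{\psi_j(t)}=1+\frac{f_{j,n}(t)}{\gamma_{j,n}\sqrt k},\qquad f_{j,n}=\theta_j+g_j+\Big(\gamma_{j,n}+\frac{\theta_j+g_j}{\sqrt k}\Big)\frac{\sqrt k\,\mu_j}{q_j^*-\mu_j}.\tag{A.11}$$
Since $u_j/q_j^*(t)\to t^{\gamma_j}$ uniformly on $(0,T]$, we have $f_{j,n}\to f_j$ uniformly there.

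The function $\chi_j=(\psi_j^{-1})'$ satisfies
$$\log\chi_j(\psi_j(t))=\frac1{\gamma_{j,n}\sqrt k}\int_t^Tf_{j,n}(s)\frac{ds}s-\log\Big\{1+\frac{f_{j,n}(t)}{\gamma_{j,n}\sqrt k}\Big\},$$
and $\log\{\psi_j(t)/T\}=\{1+O(k^{-1/2})\}\log(t/T)$ uniformly. It follows that, for $0<t<T$ and large $n$,
$$\sqrt k\{\chi_j(t)-1\}\to\mathcal Hf_j(t)/\gamma_j,\qquad\sqrt k\,|\chi_j(t)-1|\le Ct^{-1/8}.\tag{A.12}$$

Let $[y]_n$ be $y$ truncated to $[-k^{-1/4},k^{-1/4}]$. Multiply the reference conditional density of $V_j$ given $X=x$ by
$$\Lambda_j(v,x)=\begin{cases}\chi_j(v/\alpha)\Big\{1+\Big(\dfrac{w_j(x)}{\omega_j(v)}-1\Big)[\chi_j(v/\alpha)-1]_n\Big\},&v\le\alpha T,\\ 1,&\alpha T<v\le v_0,\\ 1-\zeta_j(x),&v>v_0,\end{cases}$$
where $\zeta_j(x)$ makes the total mass one. Since $\mathbb P(V_j>v_0\mid X)\ge1/2$, (A.12) gives $\sup_x|\zeta_j(x)|=O(\alpha/\sqrt k)$. Hence $\Lambda_j>0$ for large $n$.

Keep the law of $(X,D)$, the conditional independence, and the relation $Y(j)=C_jV_j^{-\gamma_{j,n}}$. Call the resulting law $\tilde P^+$. Let $P^+$ be obtained from it by adding $\mu_j$ to $Y(j)$. Construct $\tilde P^-$ and $P^-$ in the same way from $(-\theta,-\xi)$.

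**Step 4: the laws $P^\pm$ belong to $\mathcal P_n$.** It suffices to treat $P^+$. The factor in braces in $\Lambda_j$ has reference conditional mean one given $V_j=v$. The new marginal density of $V_j$ is therefore $\chi_j(v/\alpha)$ up to $\alpha T$, and one from there to $v_0$. So under $P^+$ we have $q_j(1-\alpha t)=q_j^*(t)$ for $\alpha t\le v_0$.

Take $\gamma_j(P^+)=\gamma_{j,n}+\theta_j/\sqrt k$. We have $q_j^*(1)/u_j=1+O(k^{-1/2})$. On $v\le v_0$ the conditional mean of $w_j(X)$ given $V_j=v$ has changed by $O(k^{-1/4})$, and passing from $V_j$ to the new rank maps $(0,\alpha T]$ onto itself. The three conditions involving $\eta_n$ therefore hold for large $n$. The bound on the local index holds for $t\le T$, because $|g_j|\le b_j$. This settles the threshold model.

In the second-order model we must also consider $T<t\le v_0/\alpha$. Finiteness of $J$ forces $\xi_j=0$ whenever $\gamma_j>r$. We claim that there are $\bar\gamma\in(0,r)$ and $C$, neither depending on $T$, such that for large $n$
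$$\frac{\sqrt k\,|\mu_j|}{u_jt^{-\gamma_{j,n}}}\le Ct^{\bar\gamma},\qquad1\le t\le1/\alpha.$$
This is immediate for the classes all and sep. For the class com with $\bar\xi\ne0$, some $s_j$ is positive, so $\min(\gamma_0,\gamma_1)<r$. The claim then follows from
$$\frac{u_{\min}}{C_j(\alpha t)^{-\gamma_{j,n}}}\le\frac{\max(C_0,C_1)}{\min(C_0,C_1)}\,t^{\min(\gamma_{0,n},\gamma_{1,n})}.$$

Since $k^{-1/2}t^{\bar\gamma}\le\alpha^{r-\bar\gamma}\to0$, we have $q_j^*(t)\sim u_jt^{-\gamma_{j,n}}$ uniformly on $T\le t\le v_0/\alpha$. In particular $q_j^*$ is positive there, and
$$\sqrt k\,|\gamma_j(\alpha t;P^+)-\gamma_j(P^+)|\le|\theta_j|+\frac{\gamma_{j,n}\sqrt k\,|\mu_j|}{q_j^*(t)}\le|\theta_j|+2\gamma_jCt^{\bar\gamma}.$$
We choose $T$ so large that the right-hand side is at most $B_jt^r$ for all $t\ge T$.

**Step 5: lower bound.** For one observation, the likelihood ratio of $\tilde P^\pm$ with respect to the reference law is $\Lambda^\pm=\Lambda^\pm_D(V_D,X)$. It has reference mean one. By (A.12), for $t<T$,
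$$\sqrt k\{\Lambda_j^\pm(\alpha t,x)-1\}\to\pm\frac{w_j(x)}{\omega_j\gamma_j}\mathcal Hf_j(t)$$
uniformly in $x$, with the dominating function $Ct^{-1/8}$. The region $v>v_0$ is negligible, since $n\zeta_j^2=O(\alpha)$. Using $\pi_jw_j^2=w_j$ and (A.2), we obtain
$$n\mathbb E(\Lambda^\pm-1)^2\to J_T,\qquad n\mathbb E(\Lambda^++\Lambda^--2)^2\to0,\qquad n\mathbb E|\Lambda^\pm-1|^3\to0.$$

A Taylor expansion and Lyapunov's theorem show that the two sample log-likelihood ratios converge jointly, under the reference law, to $(U-J_T/2,\,-U-J_T/2)$ with $U\sim\mathcal N(0,J_T)$. For any test between $\tilde P^+$ and $\tilde P^-$, the sum of the two error probabilities is at least the expected minimum of the two likelihood ratios. By Fatou's lemma, its lower limit is at least
$$\mathbb Ee^{-|U|-J_T/2}=2\Phi(-\sqrt{J_T})>2p.\tag{A.13}$$

By (A.11), the target quantile of arm $j$ under $\tilde P^+$ is
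$$u_j\psi_j(1/d)^{-\gamma_{j,n}}=Q_j\exp\Big\{\frac1{\sqrt k}\int_{1/d}^Tf_{j,n}(s)\frac{ds}s\Big\}=Q_j\Big[1+\frac{\log d}{\sqrt k}\{\theta_j+o(1)\}\Big].$$
The same holds under $\tilde P^-$ with $-\theta_j$. Hence $\phi_n\{\Delta(\tilde P^+)-\Delta(\tilde P^-)\}\to2(a_1\theta_1-a_0\theta_0)$.

Suppose that an estimator $S$ in the class attains the error $e$ over $\mathcal P_n$. By its symmetry, $S-\Delta$ has the same law under $\tilde P^\pm$ as under $P^\pm\in\mathcal P_n$, up to the negligible event that an arm is empty. If $2e<\Delta(\tilde P^+)-\Delta(\tilde P^-)$, comparing $S$ with the midpoint of these two values gives a test whose errors sum to at most $2p+o(1)$. For large $n$ this contradicts (A.13). Thus $\liminf\phi_ne_n\ge a_1\theta_1-a_0\theta_0$, and (7) follows.

**Step 6: the threshold model.** Put $\vartheta_j=\theta_j+\xi_j/(1+\gamma_j)$. Then
$$J=\sum_j\frac{\vartheta_j^2+\ell(\gamma_j)\xi_j^2}{\sigma_j^2},\qquad a_1\theta_1-a_0\theta_0=\sum_j\varsigma_ja_j\Big(\vartheta_j-\frac{\xi_j}{1+\gamma_j}\Big).$$
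By the Cauchy–Schwarz inequality, $(R^{\rm all}/z)^2=\sum_ja_j^2\sigma_j^2$. For the classes com and sep, this is increased respectively by
$$\frac{\{\sum_j\varsigma_ja_js_j/(1+\gamma_j)\}^2}{\sum_js_j^2\ell(\gamma_j)/\sigma_j^2}\qquad\text{and}\qquad\sum_ja_j^2\omega_j(1+2\gamma_j).$$
We have $h_ju_{\min}/Q_{\max}\to a_js_j/(1+\gamma_j)$ and $u_{\min}^2I_j\to s_j^2\ell(\gamma_j)/\sigma_j^2$. So $(R^\bullet/z)^2=\lim\Sigma^\bullet/Q_{\max}^2$ in all three cases. Theorem 2 applies along every sequence in $\mathcal P_n$, and hence $\hat\Delta$ attains $R^{\rm com}$. ∎

### A.5 Proof of Theorem 4

With fixed indices, $a_j>0$ exactly when $\gamma_j=\gamma$. In the threshold model the claims follow from Theorem 3, (4), (5) and (A.8). Let $r<\infty$.

**Part (i).** For the classes all and sep, we may set $\theta_j=\xi_j=0$ in an arm with $a_j=0$. Consider an arm with $\gamma_j=\gamma$ and $\theta_j\neq0$. Rescaling $t$ by $(|\theta_j|/B_j)^{1/r}$ turns its term in $J$ into
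$$\sigma_j^{-2}B_j^{-1/r}|\theta_j|^{2+1/r}\iota(x_j),\tag{A.14}$$
where $x_j$ is a positive multiple of $-\xi_j/\theta_j$. The class all has $x_j=0$, and the class sep may minimize over $x_j$. By homogeneity in $\theta$, $R^{\rm sep}=\Pi R^{\rm all}$.

If $r<\gamma$, then $\iota(x)=\infty$ for $x\ne0$, so $\Pi=1$. If $r>\gamma$, then $\iota$ is finite, positive, convex and coercive, and $\iota'(0)<0$. Hence $\Pi>1$, and every minimizer of $\iota$ is positive.

To prove (9), let $t_*=(\gamma/r)^{1/r}$ and $x=t_*^{-\gamma}$. Since $y^\gamma-1\le(\gamma/r)y^r$ for $y\ge1$, the integrand of $\iota(x)$ vanishes beyond $t_*$. Therefore
$$\iota(x)\le t_*\int_0^1(1-y^\gamma)^2dy=\frac{2\gamma^2t_*}{(1+\gamma)(1+2\gamma)},\qquad\iota(0)=\frac{2r^2}{(1+r)(1+2r)},$$
which gives (9).

**Part (ii).** If $\gamma_1>\gamma_0$, then $a_0=0$ and $s_1=0$. The objective involves only $\theta_1$, and $\xi_1=0$ on $M^{\rm com}$. So $R^{\rm com}=R^{\rm all}$. The case $\gamma_0>\gamma_1$ is symmetric, and the case $r<\gamma$ follows from (i).

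Let $\gamma_0=\gamma_1<r$. Then $a_j$ is proportional to $C_j$, and $a_0s_0=a_1s_1>0$. The function $J$ is finite and continuously differentiable, so the Lagrange conditions and (A.10) apply with $T=\infty$. At the unrestricted maximizer $(\theta,0)$ they give
$$K_j(t)=\frac{\varsigma_ja_j}{t_j}\,\frac{r+1}r\big\{1-(t/t_j)^r\big\}_+,\tag{A.15}$$
where $t_j=(|\theta_j|/B_j)^{1/r}$. The equation $\lambda\sigma_j^{-2}\int f_j=\varsigma_ja_j$ shows that $t_j^{r+1}$ is proportional to $C_j\omega_j/B_j$.

The derivative of $J$ at $(\theta,0)$ in the direction $\xi=(s_0,s_1)$ is $(2/\lambda)\sum_js_j\int K_jt^\gamma$. This is a positive multiple of $t_1^\gamma-t_0^\gamma$. If $t_0=t_1$, the Lagrange conditions hold on $\mathbb R^2\times M^{\rm com}$, and convexity gives $R^{\rm com}=R^{\rm all}$.

**Part (iii).** If $t_0\ne t_1$, a small move along $M^{\rm com}$ decreases $J$ and leaves room to increase the objective. So $R^{\rm com}>R^{\rm all}$.

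By (A.14), every maximizer for the class sep has $\theta_1>0>\theta_0$, and both $x_j$ minimize $\iota$. Hence $\xi_1<0<\xi_0$. No such point lies in $M^{\rm com}$, and the maximum $R^{\rm com}$ is attained, so $R^{\rm com}<R^{\rm sep}$.

It remains to prove (10). Let $K_0,K_1$ satisfy (A.9) and let $(\theta,\xi)$ be feasible in (7). By the Cauchy–Schwarz inequality,
$$a_1\theta_1-a_0\theta_0=\sum_j\int K_j(\theta_j+\xi_jt^\gamma)\le\mathcal D(K).$$
Consider the kernels (A.15) with arbitrary $t_0,t_1>0$. For positive constants $c',c''$ not depending on the $t_j$,
$$\mathcal D(K)=c'\sum_jC_jB_jt_j^r+c''\Big(\sum_jC_j^2\omega_j/t_j\Big)^{1/2}.$$
Minimizing over a common multiple of $t_0$ and $t_1$ gives a constant times
$$\Big\{\Big(\sum_jC_jB_jt_j^r\Big)\Big(\sum_jC_j^2\omega_j/t_j\Big)^r\Big\}^{1/(2r+1)}.$$
When $t_j^{r+1}=C_j\omega_j/B_j$, this minimum equals $R^{\rm all}$ by (A.10). When $t_0=t_1$, the kernels satisfy (A.9) for $M^{\rm com}$, so the minimum is at least $R^{\rm com}$. The ratio of the two values gives (10). ∎
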